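\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rdp}{\mathrm{rdp}}
\newcommand{\hier}{\mathrm{hier}}
\newcommand{\all}{\mathrm{all}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Oracle Risk Bound\\ for Optimal Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dyadic CART and the Optimal Regression Tree (ORT) fit piecewise polynomials by minimizing a penalized sum of squares over a family of rectangular partitions. Chatterjee and Goswami proved an oracle risk bound for these estimators in every dimension and for every degree. We give a half-page proof of this bound, with explicit constants, that never counts partitions. We add the restriction of the true signal to the polynomials on each rectangle. For sample size $N$, the estimation error then has a short orthonormal expansion in a nonrandom set of at most $N^3$ vectors. The only probabilistic estimate needed is the tail bound for a single standard Gaussian variable. The same argument covers dependent errors and, with a larger penalty, heavy tailed errors.
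\end{abstract}

\section{Introduction}

A regression tree divides the domain into rectangles and fits a simple function on each of them. The CART algorithm of \citet{BFOS} chooses the rectangles greedily. An optimal tree instead minimizes a penalized least squares criterion over a whole class of trees. \citet{Donoho} studied such an estimator, Dyadic CART, for piecewise constant fits on a two dimensional grid. \citet{CG} treated all dimensions and all polynomial degrees, and also allowed splits at arbitrary positions, which gives ORT. Their main theorem (Theorem~2.1 there) is an oracle risk bound. Their rates for piecewise polynomials and for functions of bounded variation are deduced from it by approximation arguments. More recently, \citet{XGT} obtained oracle inequalities for optimal trees under random design.

The usual way to prove such a bound is to treat the estimator as a model selection procedure with one subspace for each partition, as in \citet{BM} or \citet[Chapter~2]{Giraud}. There are exponentially many partitions. One therefore counts the partitions of each size and offsets that count by a deviation inequality for the noise in a subspace of the corresponding dimension.

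In this paper we prove the theorem of \citet{CG} without this step. The proof has two parts.

\begin{itemize}
\item \textbf{An orthonormal expansion of the error.} On a fitted rectangle, the error is a polynomial minus the true signal. It thus lies in a small space that depends on the rectangle but not on the data or on the rest of the partition. The spaces of disjoint rectangles are orthogonal.

\item \textbf{A one dimensional estimate.} The penalty pays a fixed amount for each basis vector in this expansion. What remains is the excess of the squared noise coefficients over that amount. There are at most $N^2$ rectangles, so we can add up the expected excesses over all of them.
\end{itemize}

Both parts have antecedents, which we credit in Section~\ref{sec:compare}.

\subsection{Problem Setting and Definitions}

We keep to the notation of \citet{CG}. Let $L_{d,n}=\{1,\dots,n\}^d$ and $N=n^d$. Arrays on $L_{d,n}$ are identified with vectors in $\R^N$, with the Euclidean norm and inner product. We observe
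\[
y=\theta^*+\sigma Z,
\]
where $\theta^*\in\R^N$ is arbitrary, $\sigma>0$, and the entries of $Z$ are independent standard Gaussian variables.

A \emph{rectangle} is a nonempty subset of $L_{d,n}$ that is a product of $d$ integer intervals. For an array $\theta$, we write $\theta\one_R$ for the array equal to $\theta$ on $R$ and to zero elsewhere. We write $x_+=\max(x,0)$.

Fix an integer $r\ge0$, and let
\[
K=K_{r,d}=\binom{r+d}{d}
\]
be the dimension of the space of polynomials of degree at most $r$ in $d$ variables. Given a partition $\Pi$ of $L_{d,n}$ into $|\Pi|$ rectangles, let $S(\Pi)$ be the space of arrays that agree with such a polynomial on each rectangle of $\Pi$. Let $O_\Pi$ be the orthogonal projection onto $S(\Pi)$.

\subsection{Description of Estimators}

Three families of partitions are of interest.
\begin{itemize}
\item $\mathcal P_{\all}$ contains every partition of $L_{d,n}$ into rectangles.
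\item $\mathcal P_{\hier}$ contains those obtained from $\{L_{d,n}\}$ by repeatedly cutting one rectangle in two along one coordinate.
\item $\mathcal P_{\rdp}$ contains those obtained in this way when a side with $m\ge2$ points may be cut only after its first $\lceil m/2\rceil$ points.
\end{itemize}
For $a\in\{\rdp,\hier,\all\}$ and $\lambda\ge0$, put
\begin{equation}\label{eq:est}
\hat\Pi\in\argmin_{\Pi\in\mathcal P_a}\big(\|y-O_\Pi y\|^2+\lambda|\Pi|\big),
\qquad
\hat\theta^{(r)}_{a,\lambda}=O_{\hat\Pi}\,y,
\end{equation}
with ties broken by any measurable rule. This is Dyadic CART for $a=\rdp$, ORT for $a=\hier$, and the fully penalized least squares estimator for $a=\all$. The complexity of an array is
\[
k^{(r)}_a(\theta)=\min\{|\Pi|:\Pi\in\mathcal P_a,\ \theta\in S(\Pi)\}.
\]
It is finite because each family contains the partition into single points.

Section~\ref{sec:oracle} states the risk bound and compares its proof with earlier ones. Section~\ref{sec:discuss} discusses other designs and other error distributions. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:aux} settles a point about the constant $K_{r,d}$ and is not used in the proofs.

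\section{Oracle risk bounds for Dyadic CART and ORT}\label{sec:oracle}

\begin{theorem}\label{thm:main}
Let $r\ge0$, $a\in\{\rdp,\hier,\all\}$ and $0<\delta<1$. If
\[
\lambda\ \ge\ 6\,(K_{r,d}+1)\,\frac{\sigma^2\log N}{\delta},
\]
then for every $\theta^*\in\R^N$,
\begin{equation}\label{eq:main}
\E\|\hat\theta^{(r)}_{a,\lambda}-\theta^*\|^2
\le\frac1{1-\delta}\inf_{\theta\in\R^N}\Big[\|\theta-\theta^*\|^2+\lambda\,k^{(r)}_a(\theta)\Big]
+\frac{4\sigma^2}{\delta(1-\delta)}.
\end{equation}
\end{theorem}

We make three comments on the statement.

\begin{itemize}
\item Theorem~2.1 of \citet{CG} asserts that, for an absolute constant $C$, all $0<\delta<1$ and all $\lambda\ge CK_{r,d}\,\sigma^2\log N/\delta$, the same risk is at most
\begin{equation}\label{eq:CG}
\inf_{\theta\in\R^N}\Big[\frac{1+\delta}{1-\delta}\|\theta-\theta^*\|^2+\frac{\lambda}{1-\delta}\,k^{(r)}_a(\theta)\Big]+\frac{C\sigma^2}{\delta(1-\delta)}.
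\end{equation}
Since $K+1\le2K$, Theorem~\ref{thm:main} gives this in full with $C=12$.

\item In their Section~2, $k^{(r)}_a(\theta)$ is also described as the least dimension of a space $S(\Pi)$, $\Pi\in\mathcal P_a$, containing $\theta$. As $\dim S(\Pi)\ge|\Pi|$, our bound implies that version too.

\item The proof does not use the way in which partitions are generated. It applies to any nonempty family of rectangular partitions, with the infimum taken over arrays of finite complexity.
\end{itemize}

\begin{remark}\label{rem:K}
\citet{CG} define $K_{r,d}$, as we do, to be the dimension of the polynomials of degree at most $r$. The formula printed for it in their arXiv version, $\binom{r+d-1}{d-1}$, counts only the monomials of degree exactly $r$. The two numbers differ by the factor $(r+d)/d$, which is harmless for fixed $r$. If $C$ is to be independent of $r$, the printed formula cannot be used; see Section~\ref{sec:aux}.
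\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

\citet{CG} first prove a bound for a general union of subspaces, following the analysis of the BIC estimator in \citet{RH}. For each subspace they control a supremum of normalized inner products by Gaussian concentration for Lipschitz functions. They then take union bounds over subspaces and over dimensions, and integrate the resulting tail.

The simplest earlier route that we know is the proof of the Birg\'e--Massart bound in \citet[Chapter~2]{Giraud}. It adds the line spanned by $\theta^*$ to each model, so that the error lies in one of the enlarged models, and it bounds a maximum over models by a sum of positive parts. We borrow both devices. Applied to trees, that proof still needs a deviation bound for chi-square variables with up to $N$ degrees of freedom, a count of the partitions of each size, and a summable choice of weights. The proof below needs none of these.

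Working with cells instead of partitions is also an old idea. \citet[Lemma~A.1]{BKLMW} bound $\|O_\Pi Z\|^2$ for all partitions of an interval at once, by taking a maximum over subintervals. \citet{DFLW} do this in higher dimensions and for more general local fits. Both papers use it to prove consistency and rates of convergence. By itself, however, a bound on $\|O_\Pi Z\|^2$ does not control the cross term $\ip{Z}{(I-O_\Pi)\theta^*}$, whose direction depends on the whole partition. Finally, a threshold set by the total number of vectors in a library of orthonormal bases goes back to \citet{DJ}, and is central to \citet{Donoho}.

The step we contribute is to add the signal \emph{separately on each rectangle}. Adding $\theta^*$ to each $S(\Pi)$ creates one new direction per partition. Adding $\theta^*\one_R$ to the polynomials on $R$ creates only one per rectangle. The cross term and the variance term are then covered by the same scalar estimate, at the cost of replacing $K$ by $K+1$. We have not seen the oracle bound proved in this way.

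\section{Discussion}\label{sec:discuss}

\subsection{Arbitrary Design}

The lattice enters the proof only through the number of rectangles. For $N$ arbitrary fixed points in $\R^d$, axis parallel boxes cut out at most $N^{2d}$ nonempty subsets. The set $B$ in the proof then has at most $N^{2d+1}$ elements, and Theorem~\ref{thm:main} holds with $6$ replaced by $4d+2$. For such designs and large $d$, counting trees is more economical, since there are at most $(dN)^k$ tree partitions with $k$ leaves \citep{XGT}. Our argument also relies on the orthogonality of the pieces of a model. It does not replace the general theory for an arbitrary union of subspaces.

\subsection{Dependent and Heavy Tailed Errors}

\citet{CG} point out that their bound extends to independent sub-Gaussian errors and to correlated Gaussian errors. Our proof sees the noise only through one linear functional at a time, so these extensions need no further work. It also applies when only finitely many moments exist.

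\begin{corollary}\label{cor:noise}
Let $Z$ be any random vector in $\R^N$ with mean zero, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\P(\ip Ze^2>u)\le2\exp(-u/2)$ for all unit vectors $e$ and all $u\ge0$, then Theorem~\ref{thm:main} holds as stated.
\item[(b)] Suppose that $\E|\ip Ze|^q\le1$ for some $q>2$ and all unit vectors $e$. Let $M$ be $K+1$ times the number of rectangles that occur in partitions from $\mathcal P_a$. If $\lambda\ge(K+1)\sigma^2M^{2/q}/\delta$, then \eqref{eq:main} holds with $4$ replaced by $M^{2/q}$.
\end{enumerate}
\end{corollary}

After rescaling, part (a) covers $Z\sim N(0,\Sigma)$ with $\sigma^2\|\Sigma\|_{\mathrm{op}}$ in place of $\sigma^2$. For Dyadic CART there are fewer than $2n$ possible intervals in each coordinate, so $M\le(K+1)2^dN$. For fixed $r$, $d$ and $\delta$, part (b) then asks for a penalty of order $\sigma^2N^{2/q}$. See \citet{XGT} for heavy tailed errors under random design.

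\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\hat\theta=\hat\theta^{(r)}_{a,\lambda}$, $k=k^{(r)}_a$ and $h=\hat\theta-\theta^*$. Put $t=6\log N$, so that
\begin{equation}\label{eq:t}
\lambda\ge(K+1)\,\sigma^2t/\delta.
\end{equation}

For each rectangle $R$, fix an orthonormal basis $B_R$ of the space
\[
V_R=\big\{(p+c\,\theta^*)\one_R:\ p\text{ a polynomial of degree at most }r,\ c\in\R\big\}\subset\R^N.
\]
Then $|B_R|\le\min(K+1,N)$. A rectangle is determined by two opposite corners, so $B=\bigcup_RB_R$ is a nonrandom set of at most $N^3$ unit vectors. Let
\[
W=\sum_{e\in B}\big(\ip Ze^2-t\big)_+.
\]
Each $\ip Ze$ is standard Gaussian, so $\P(\ip Ze^2>u)\le2\exp(-u/2)$ and
\begin{equation}\label{eq:W}
\E W\le N^3\int_t^\infty2\exp(-u/2)\,du=4.
\end{equation}

We have $h\one_R\in V_R$ for every $R\in\hat\Pi$, and these rectangles partition $L_{d,n}$. Hence $\hat B=\bigcup_{R\in\hat\Pi}B_R$ is an orthonormal set of at most $(K+1)|\hat\Pi|$ vectors whose span contains $h$. Expanding $h$ in $\hat B$, and using $2uv-\delta v^2\le u^2/\delta$ and then \eqref{eq:t}, we get
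\begin{align}
2\sigma\ip Zh-\delta\|h\|^2
&=\sum_{e\in\hat B}\Big(2\sigma\ip Ze\ip he-\delta\ip he^2\Big)\notag\\
&\le\frac{\sigma^2}{\delta}\sum_{e\in\hat B}\ip Ze^2
\le\frac{\sigma^2}{\delta}\big(t|\hat B|+W\big)
\le\lambda|\hat\Pi|+\frac{\sigma^2}{\delta}W.\label{eq:noise}
\end{align}

Now fix $\theta\in\R^N$. Comparing $\hat\Pi$ in \eqref{eq:est} with a partition that attains $k(\theta)$ gives $\|y-\hat\theta\|^2+\lambda|\hat\Pi|\le\|y-\theta\|^2+\lambda k(\theta)$, that is,
\begin{equation}\label{eq:basic}
\|h\|^2-2\sigma\ip Zh+\lambda|\hat\Pi|\le\|\theta-\theta^*\|^2-2\sigma\ip Z{\theta-\theta^*}+\lambda k(\theta).
\end{equation}
Add \eqref{eq:noise} and \eqref{eq:basic}, and take expectations. Since $\E Z=0$,
\begin{equation}\label{eq:final}
(1-\delta)\,\E\|h\|^2\le\|\theta-\theta^*\|^2+\lambda k(\theta)+\frac{\sigma^2}{\delta}\,\E W.
\end{equation}
As $\theta$ was arbitrary, \eqref{eq:main} follows from \eqref{eq:W}. \qed

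\subsection{Proof of Corollary~\ref{cor:noise}}

The derivation of \eqref{eq:final} is valid for any mean zero $Z$ and any $t\ge0$ satisfying \eqref{eq:t}. In case (a), the estimate \eqref{eq:W} is unchanged.

In case (b), form $B$ using only the rectangles that occur in $\mathcal P_a$. It still contains $\hat B$, and $|B|\le M$. Take $t=M^{2/q}$. Since $(x^2-t)_+\le|x|^q\,t^{1-q/2}$ for all real $x$, we have $\E W\le Mt^{1-q/2}=M^{2/q}$. Substitute this in \eqref{eq:final}. \qed

\section{Auxiliary Results}\label{sec:aux}

The following example justifies Remark~\ref{rem:K}.

\begin{lemma}\label{lem:K}
Let $d=1$, $N=4^j$ for a positive integer $j$, $r=\sqrt N-1$, $\sigma=1$ and $\theta^*=0$. For every $a\in\{\rdp,\hier,\all\}$ and $\lambda\ge0$,
\[
\E\|\hat\theta^{(r)}_{a,\lambda}-\theta^*\|^2\ge N/2-\lambda\sqrt N.
\]
\end{lemma}

\begin{proof}
The partition into $\sqrt N$ intervals of $\sqrt N$ points belongs to all three families. On each interval, a polynomial of degree at most $r$ interpolates $y$. Thus \eqref{eq:est} gives $\|y-\hat\theta\|^2\le\lambda\sqrt N$. Now take expectations in $\|y\|^2\le2\|\hat\theta\|^2+2\|y-\hat\theta\|^2$.
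\end{proof}

For $d=1$, the formula $\binom{r+d-1}{d-1}$ equals $1$ for every $r$. With that value of $K_{r,d}$, we could take $\delta=1/2$, $\lambda=2C\log N$ and $\theta=0$ in \eqref{eq:CG}. The risk would then be at most $2\lambda\sqrt N+4C$, whether complexity is measured by rectangles or by dimension. This contradicts Lemma~\ref{lem:K} for large $N$.

\end{document}
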